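# Constrained Linear Systems: The Price of Contractivity in a Fixed Norm, and a Single-iteration MPC That Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based guarantees for suboptimal model predictive control (MPC) assume that the ideal closed loop is contractive in a fixed norm. This paper determines the worst-case cost of that assumption, up to a constant factor, for a stabilizable linear plant with $d$ states and symmetric convex state and input constraints.

Every compact subset of the interior of the feasible set, scaled by $1/(2d-1)$, lies in an admissible invariant ellipsoid of a contractive linear feedback. The constant $2d-1$ is optimal for ellipsoids. Conversely, for every even $d$ and every $\alpha>\pi/(2d)$, there is a single-input plant for which no admissible Lipschitz feedback is contractive, in any norm, on the feasible set scaled by $\alpha$. The same obstruction applies to any fixed contractive solver under sufficiently fast sampling.

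The loss disappears if the solver is applied to the prediction error and its output is added to a stored plan. With a suitable cost, an exact model and fast sampling, one gradient step per sample then gives a contractive loop that satisfies the hard constraints from any prescribed compact subset of the interior of the feasible set.

## I. Introduction

This paper concerns linear plants with hard constraints and controllers that make them contractive. Chen, Bullo and Dall'Anese [1] proved that MPC with one solver iteration per sample is exponentially stable under fast sampling, provided that the solver and the *reduced model* (RM) are contractive. The RM is the plant in feedback with the exact optimizer, applied continuously. They leave hard constraints to future work. Their experiments with stiff soft constraints already show the RM losing contractivity, in the chosen norm, on part of the state space.

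We ask three questions. *(i)* On how much of the feasible set can the RM always be made contractive? *(ii)* Can a better cost, solver or norm recover the rest? *(iii)* If not, can a different single-iteration scheme do so?

*Motivations.* A main reason to use MPC is that it can operate on nearly all states from which the constraints can be met. A main reason to ask for contractivity is that it controls the distance between any two trajectories [2]. A theory of contractive constrained MPC must therefore settle whether these two benefits are compatible. Sufficient conditions for particular designs cannot settle this, since their failure does not exclude other designs.

*Connections to the literature.* Stability of suboptimal MPC is established in [4]–[6], among others. Those results concern convergence to an equilibrium. Shima et al. [3] give sufficient conditions for contractivity of MPC, including hard input constraints. In their hard-constrained tracking example the plant is already contractive in open loop.

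Invariant ellipsoids are a standard tool of constrained control [7]–[9]. John's theorem approximates a symmetric convex body by an ellipsoid within a factor $\sqrt d$, but that ellipsoid need not be invariant. Feron [10] exhibited a stiff system for which ellipsoidal bounds on the impulse response lose a factor approaching $2d-1$, and we use his example. We know of no earlier matching upper bound. Ours combines duality, an $H_\infty$ filter [13], and a refinement of the classical comparison of peak and energy gains [11], [12].

For a single input, Hu and Lin [14] characterized the invariant ellipsoids of saturated feedback through an unsaturated linear gain. Proposition 1 below is a counterpart for contractivity in any norm. Its single-input case is a multidirectional mean value inequality in the sense of Clarke and Ledyaev [15].

The scheme in Section IV draws on two known ideas. One is to represent plans by an autonomous linear system [16], [17]. The other is to feed the nonlinear part of a controller with prediction errors, as in internal model control and nonlinear Youla parametrizations [18].

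*Contributions.* Throughout, "covering a fraction $\alpha$" refers to scaled compact subsets of the interior of the feasible set (Definition 2).

*(a)* For symmetric convex constraints and any number of inputs, a contractive linear feedback with an invariant ellipsoid covers the fraction $1/(2d-1)$. This is the exact worst case for invariant ellipsoids (Theorem 3).

*(b)* For even $d$, nonlinear laws and non-Euclidean norms improve this worst case by less than a factor $\pi$. The bound also applies to the fast-sampled loop of [1] itself (Theorem 4). For one input subject only to a symmetric bound, there is no loss exactly when the plant has at most one eigenvalue with positive real part (Theorem 6).

*(c)* A single-iteration MPC acting on the prediction error has no such loss, for an exact model and a cost that we construct (Theorem 7).

| Contractive design | Worst-case fraction covered |
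|---|---|
| Linear feedback, invariant ellipsoid | exactly $1/(2d-1)$ |
| Any Lipschitz state feedback, any norm ($d$ even) | between $1/(2d-1)$ and $\pi/(2d)$ |
| Single-iteration MPC on the prediction error | $1$ |

Section II fixes notation. Section III states the results on state feedback, and Section IV gives the MPC scheme. Section V contains the proofs, and Section VI lists what remains open.

## II. Mathematical Preliminaries

### A. Notation and definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A *body* is a compact convex set with the origin in its interior. A set $X$ is *symmetric* if $X=-X$. Its polar is $X^\circ=\{g: g^\top x\le1\ \forall x\in X\}$. Ellipsoids are centered at the origin. A matrix is *weakly Hurwitz* if none of its eigenvalues has positive real part.

The log-norm induced by a norm is $\mu(M)=\lim_{h\to0^+}(\|I+hM\|-1)/h$. It is convex and continuous, and it bounds the real part of every eigenvalue of $M$ [2].

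### B. Contractivity

**Definition 1 (Contractivity).** A Lipschitz vector field $F$ on a convex set $X$ with nonempty interior is *contractive with rate* $\zeta>0$ in a given norm if $\mu(DF(x))\le-\zeta$ for almost every $x\in X$. A loop with sampling period $T$ is *discrete-time contractive* ($T$-DTC) on a set if its one-period map has Lipschitz constant less than one there, in some norm.

The first condition is equivalent to the one-sided Lipschitz condition of [1]. As in [1], the norm is arbitrary but does not depend on the state. Our lower bounds do not cover state-dependent metrics. For smooth systems, such metrics exist on every compact subset of the basin of an exponentially stable equilibrium [19].

## III. Contractive Feedback under Hard Constraints

### A. Model setup and assumptions

Consider the plant
$$
\dot x=Ax+Bu,\qquad x(t)\in\mathbb X\subseteq\mathbb R^d,\quad u(t)\in\mathbb U\subseteq\mathbb R^m. \tag{1}
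$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $\mathbb X$ and $\mathbb U$ are closed and convex, and have the origin in their interiors.

**Assumption 2.** The sets $\mathbb X$ and $\mathbb U$ are symmetric.

The *feasible set* $\mathcal C$ consists of the initial states from which some bounded measurable input satisfies the constraints and gives $x(t)\to0$. Under Assumption 1 it is a convex neighborhood of the origin.

The suboptimal MPC loop of [1] is
$$
\dot x=Ax+B\Pi z(t),\qquad z_k=\mathsf G^n(x(kT),z_{k-1}),\qquad z(t)=z_k\ \text{ on }[kT,(k+1)T). \tag{2}
$$
Here $\Pi$ is a matrix that extracts the input, and $\mathsf G^n(x,\cdot)$ is the $n$-fold composition of $\mathsf G(x,\cdot)$.

A *contractive solver* is a Lipschitz map $\mathsf G:\mathbb R^d\times\mathbb R^{n_z}\to\mathbb R^{n_z}$, independent of $T$, whose Lipschitz constant in $z$ is at most some $\rho<1$ in some norm. Its fixed point $z^*(x)$ is Lipschitz in $x$. The RM of (2) is
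$$
\dot x=Ax+B\kappa(x),\qquad \kappa=\Pi z^*. \tag{3}
$$
We allow $\kappa$ to be any Lipschitz map, so the results cover every choice of cost, horizon and terminal ingredients that yields a Lipschitz law.

**Definition 2 (Contraction region and coverage).** A convex neighborhood $X\subseteq\mathbb X$ of the origin is a *contraction region* if some Lipschitz $\kappa:X\to\mathbb U$ with $\kappa(0)=0$ makes $X$ forward invariant and makes (3) contractive on $X$ in some norm. The *coverage* $\alpha^*$ of the plant is the supremum of all $\alpha\in(0,1]$ such that, for every compact $X_0\subset\operatorname{int}\mathcal C$, the set $\alpha X_0$ lies in a contraction region.

### B. Supporting results

The first result finds a linear gain of controlled size among the averaged Jacobians of a bounded law.

**Proposition 1 (Linear representative).** *Let $X\subset\mathbb R^d$ and $\mathbb U\subset\mathbb R^m$ be symmetric bodies, and let $\kappa:X\to\mathbb U$ be Lipschitz. Let $\mathcal K$ be a closed convex set of matrices that contains $D\kappa(x)$ for almost every $x\in X$. Then some $K\in\mathcal K$ satisfies $KX\subseteq m\,\mathbb U$.*

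If (3) is contractive with rate $\zeta$, one may take $\mathcal K=\{K:\mu(A+BK)\le-\zeta\}$. The next result supplies a suitable $\mathcal K$ when only the sampled loop is assumed contractive.

**Proposition 2 (A necessary condition for $T$-DTC).** *Let $\mathsf G$ be a contractive solver, $n\ge1$, $X$ a body, and $\mathcal N$ an open set containing $\{(x,z^*(x)):x\in X\}$. Suppose that (2) is $T$-DTC on $\mathcal N$ along a sequence $T\to0$, in norms that may depend on $T$. Then there is a closed convex set $\mathcal K$, containing $\Pi Dz^*(x)$ for almost every $x\in X$, such that $A+BK$ is weakly Hurwitz for all $K\in\mathcal K$.*

### C. Main results

*1) What contractive feedback can always achieve.*

**Theorem 3 (An invariant John ellipsoid).** *Let Assumptions 1 and 2 hold, and let $X_0\subset\operatorname{int}\mathcal C$ be compact. There exist $K$ and $P\succ0$ with $P(A+BK)+(A+BK)^\top P\prec0$ such that $\mathcal E=\{x:x^\top Px\le1\}$ satisfies*
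$$
\frac{1}{2d-1}X_0\subseteq\mathcal E\subseteq\mathbb X,\qquad K\mathcal E\subseteq\mathbb U .
$$
*In particular, $\mathcal E$ is a contraction region. For every $d$, the statement is false if $2d-1$ is replaced by a smaller positive number.*

The factor does not depend on the number of inputs or constraints, or on the time scales of the plant. The theorem also has a consequence that does not involve contractivity. No stabilizing controller can handle an initial set more than $2d-1$ times as large as one certified by a linear gain and a quadratic Lyapunov function.

*2) What no contractive feedback can achieve.* For even $d$ and $\varepsilon>0$, identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and consider the oscillators
$$
\dot w_j=(\varepsilon^j+\mathrm i j)\,w_j+\varepsilon^j u,\quad j=1,\dots,d/2,\qquad \mathbb U=[-1,1],\quad\mathbb X=\mathbb R^d. \tag{4}
$$

**Theorem 4 (The price of contractivity).** *Let $d$ be even and $\alpha>\pi/(2d)$. For all sufficiently small $\varepsilon$, the plant (4) admits a symmetric body $X_0\subset\operatorname{int}\mathcal C$ such that $X=\alpha X_0$ has the following properties.*

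*(i) No Lipschitz $\kappa:X\to[-1,1]$ makes (3) contractive on $X$, in any norm.*

*(ii) Let $\mathsf G$ be a contractive solver with $|\Pi z^*|\le1$ on $X$, let $n\ge1$, and let $\mathcal N$ be an open set containing the graph of $z^*$ over $X$. Then, for all sufficiently small $T$, the loop (2) is not $T$-DTC on $\mathcal N$.*

Neither part assumes that $X$ is invariant. Together, the two theorems give the following.

**Corollary 5.** *For even $d$, the infimum of the coverage over all plants with $d$ states that satisfy Assumptions 1 and 2 obeys*
$$
\frac1{2d-1}\le\inf\alpha^*\le\frac{\pi}{2d}.
$$

**Remark 1 (The mechanism).** The modes of (4) grow on widely separated time scales. A predictive controller can spend the whole input on the most urgent mode and then move to the next. A contractive law has a linear representative, and that gain must damp all modes at once. The input demands of the modes therefore add up.

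**Remark 2 (Symmetry is needed in Theorem 3).** Take a planar plant with eigenvalues $1\pm\mathrm i$, $B\ne0$ and $\mathbb U=[-\delta,1]$. Nonnegative inputs alone give a feasible set whose support function is positive in every direction. Hence $\mathcal C$ contains a ball independent of $\delta$.

Contractivity forces $\operatorname{tr}(A+BD\kappa)<0$, so $\kappa(sB)\le-2s$ for $s\ge0$. A contraction region can thus contain $sB$ only if $s\le\delta/2$. It follows that $\alpha^*=O(\delta)$.

### D. Special case: a single input

**Theorem 6.** *Let Assumption 1 hold with $m=1$ and $\mathbb U=[-1,1]$.*

*(i) Let $X\subseteq\mathbb X$ be the unit ball of a norm. Suppose that a Lipschitz $\kappa:X\to\mathbb U$ makes (3) contractive on $X$ in that norm, with rate $\zeta$. Then a linear law with $KX\subseteq\mathbb U$ achieves the same rate in the same norm and leaves $X$ invariant.*

*(ii) If $\mathbb X=\mathbb R^d$, then $\alpha^*=1$ if and only if $A$ has at most one eigenvalue with positive real part, counted with multiplicity.*

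By (i), single-input MPC cannot enlarge the ball certified by a contraction argument, although it may perform better inside that ball. By (ii), some loss occurs for every such plant with two eigenvalues in the open right half-plane.

## IV. Application to Model Predictive Control

We now change the architecture (2). The solver plans only for the part of the state that a stored plan does not yet account for. Symmetry is not needed in this section.

### A. Plans, cost and solver

Fix $K_0$ such that $A+BK_0$ is Hurwitz. A *plan* is a pair $p=(\hat x,c)$ with $c=(c^1,\dots,c^N)\in\mathbb R^{mN}$. It represents the trajectory of (1) that starts at $\hat x$ under the input $u(t)=K_0x(t)+\sum_je^{-jt}c^j$. Put
$$
\Pi c=\sum_jc^j,\qquad J=-\operatorname{diag}(1,\dots,N)\otimes I_m,\qquad M=\begin{bmatrix}A+BK_0&B\Pi\\0&J\end{bmatrix}.
$$
Advancing a plan by time $t$ gives $e^{Mt}p$.

We use the cost and gradient step
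$$
V(p)=\Big(\sum_{j=1}^r\max\{0,g_j^\top p\}^q\Big)^{2/q}+\eta|p|^2,\qquad \mathsf G(e,z)=z-h\nabla_zV(e,z), \tag{5}
$$
with $q\ge2$ and $\eta,h>0$. Each $g_j^\top p$ evaluates one normalized linear constraint at one time along the plan. Thus $V$ is a smoothed square of the plan's peak constraint usage.

### B. The controller

Let $\bar A=e^{AT}$, $\bar B=\int_0^Te^{As}ds\,B$ and $\beta=\sqrt T$. At sample $k$ the controller computes
$$
\begin{aligned}
e_k&=x(kT)-\hat x_k, & z_k&=\mathsf G^n(e_k,z_{k-1}), & u_k&=K_0\hat x_k+\Pi c_k,\\
\hat x_{k+1}&=\bar Ax(kT)+\bar Bu_k-(1-\beta)e_k, & c_{k+1}&=e^{JT}c_k+\beta z_k,
\end{aligned} \tag{6}
$$
and holds $u_k$ on $[kT,(k+1)T)$. The state of the sampled loop is $(x(kT),\hat x_k,c_k,z_{k-1})$.

**Theorem 7 (Contractive single-iteration MPC with hard constraints).** *Let Assumption 1 hold, and let $X_0\subset\operatorname{int}\mathcal C$ be compact. There are an order $N$, parameters in (5), and $T_0>0$ such that the following hold for all $T\in(0,T_0)$ and all $n\ge1$.*

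*(i) The loop formed by $\dot x=Ax+Bu$ and (6) is $T$-DTC on its whole state space, and its origin is globally exponentially stable.*

*(ii) If $x(0)\in X_0$ and $\hat x_0$, $c_0$, $z_{-1}$ are zero, then $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$ for all $t\ge0$.*

**Remark 3 (Comparison and scope).** For the plant (4) and $X_0$ large enough, Theorem 4(i) excludes any static law that is globally contractive and admissible from $X_0$. The controller (6) has both properties, and it needs no feasible warm start. It lies outside Theorem 4(ii) because its stored plan evolves on the time scale of the plant.

Part (ii) assumes an exact model and no disturbance. The cost (5) is constructed for feasibility, and we claim no optimality for other costs.

## V. Proofs

### A. Useful lemmas

We use two elementary facts. First, every compact $X_0\subset\operatorname{int}\mathcal C$ satisfies
$$
X_0\subseteq\theta\operatorname{conv}\{x_1,\dots,x_\ell\}\quad\text{for some }\theta\in(0,1)\text{ and }x_i\in\mathcal C. \tag{7}
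$$
Second, suppose $\mathbb X=\mathbb R^d$ and $\mathbb U=[-1,1]$. An admissible input $u$ on $[0,\tau]$ steers $-\int_0^\tau e^{-At}Bu\,dt$ to the origin. Hence every row vector $K$ satisfies
$$
\sup_{x\in\mathcal C}Kx\ \ge\ \int_0^\infty|Ke^{-At}B|\,dt. \tag{8}
$$

**Lemma 8 (From dissipation to a peak bound).** *Let $H,Q_1,\dots,Q_\ell$ and $Q$ be positive semidefinite matrices such that*
$$
2x^\top H(Ax+Bu)+\xi^\top Q\xi\ \ge\ \sum_ix^\top Q_ix\qquad\text{for all }\xi=(x,u). \tag{9}
$$
*Let $\xi_i(\cdot)=(x_i(\cdot),u_i(\cdot))$ be bounded trajectories of $\dot x=Ax+Bu$ on $[0,\infty)$ with $\xi_i(t)^\top Q\xi_i(t)\le\lambda$ for all $t$. Then*
$$
\sum_ix_i(0)^\top Q_i\,x_i(0)\le(2d-1)^2\lambda .
$$

*Proof.* Replace $H$ by $H+\delta I$ and $Q$ by $Q+\delta(2\|[A\ B]\|_2+1)I$. The left side of (9) grows by at least $\delta|\xi|^2$, and $\lambda$ grows by $O(\delta)$. Letting $\delta\to0$ at the end, we may assume that $H,Q\succ0$ and that (9) is strict for $\xi\ne0$. After a change of state coordinates, $H=I$.

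*Step 1: a filter.* Write $Q^{1/2}=[C\ D]$, where $D$ has $m$ independent columns. Define $L:\mathbb R^{d+m}\to\mathbb R^d$ by
$$
LD=B,\qquad Lv=-C^\top v\quad\text{for }v\perp\operatorname{range}D,
$$
and put $F=A-LC$. The signals $y_i=Q^{1/2}\xi_i$ satisfy $|y_i|^2\le\lambda$ and $\dot x_i=Fx_i+Ly_i$.

For arbitrary $x$ and $y$, write $y=Cx+Du+v$ with $v\perp\operatorname{range}D$. Then $Fx+Ly=Ax+Bu-C^\top v$. The cross terms in $v$ cancel, and
$$
|y|^2+2x^\top(Fx+Ly)=\xi^\top Q\xi+2x^\top(Ax+Bu)+|v|^2 .
$$
Taking $y=-L^\top x$ and using (9) gives $F+F^\top-LL^\top\succ\sum_iQ_i$. Let $R$ be the positive square root of the left side, so that
$$
F+F^\top=R^2+LL^\top\succ0. \tag{10}
$$

Thus $e^{-Ft}$ decays exponentially. Since $x_i(\cdot)$ is bounded, $x_i(0)=-\int_0^\infty e^{-Ft}Ly_i(t)\,dt$. Minkowski's inequality gives
$$
\Big(\sum_i|Q_i^{1/2}x_i(0)|^2\Big)^{1/2}\le\sqrt\lambda\int_0^\infty\Big(\sum_i\|Q_i^{1/2}e^{-Ft}L\|_F^2\Big)^{1/2}dt\le\sqrt\lambda\int_0^\infty\|Re^{-Ft}L\|_F\,dt .
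$$

*Step 2: the last integral is at most $2d-1$.* Put $E_s=e^{-Fs}$. Substituting $t=2s$ yields
$$
\int_0^\infty\|Re^{-Ft}L\|_F\,dt=2\int_0^\infty\|RE_s\,E_sL\|_F\,ds\le\int_0^\infty\big(\|RE_s\|_F^2+\|E_sL\|_F^2\big)ds. \tag{11}
$$
Since $F$ commutes with $E_s$, (10) gives two expressions for the same derivative:
$$
-\frac{d}{ds}\|E_s\|_F^2=\|RE_s\|_F^2+\|L^\top E_s\|_F^2=\|E_sR\|_F^2+\|E_sL\|_F^2 .
$$
Each integrates to $d$. The right side of (11) therefore equals
$$
2d-\int_0^\infty\big(\|E_s^\top L\|_F^2+\|E_sR\|_F^2\big)ds .
$$

Let $\tau=\operatorname{tr}(F+F^\top)=\|R\|_F^2+\|L\|_F^2$. As $F+F^\top\preceq\tau I$, both $|E_sv|^2$ and $|E_s^\top v|^2$ are at least $e^{-\tau s}|v|^2$ for every $v$. The subtracted integral is thus at least $\int_0^\infty\tau e^{-\tau s}ds=1$. ∎

**Lemma 9 (Stabilizing gains for the oscillators).** *Let $b<2d/\pi$. For the plant (4) with $\varepsilon$ sufficiently small, every $K$ such that $A+BK$ is weakly Hurwitz satisfies $\int_0^\infty|Ke^{-At}B|\,dt>b$.*

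*Proof.* Put $\lambda_j=\varepsilon^j+\mathrm ij$, and write $Kx=\operatorname{Re}\sum_j\gamma_jw_j$ with $\gamma\in\mathbb C^{d/2}$. The integral is
$$
I_\varepsilon(\gamma)=\int_0^\infty\Big|\sum_j\operatorname{Re}\big(\gamma_j\varepsilon^je^{-\lambda_jt}\big)\Big|\,dt .
$$
The $L^1$ norm of the $j$th term is $(2/\pi+o(1))|\gamma_j|$, because $|\cos|$ has mean $2/\pi$. All but $O(\sqrt\varepsilon)|\gamma_j|$ of it comes from the interval $(\varepsilon^{1/2-j},\varepsilon^{-1/2-j})$. These intervals are disjoint. Hence, uniformly in $\gamma$,
$$
I_\varepsilon(\gamma)=\big(2/\pi+o(1)\big)\sum_j|\gamma_j|\qquad(\varepsilon\to0). \tag{12}
$$

Suppose the lemma fails along a sequence $\varepsilon\to0$. By (12), the corresponding vectors $\gamma$ are bounded. A subsequence converges to some $\gamma^*$ with $(2/\pi)\sum_j|\gamma_j^*|\le b$.

The closed-loop characteristic polynomial satisfies
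$$
\frac{\det(sI-A-BK)}{\det(sI-A)}=1-\sum_l\frac{\varepsilon^l}{2}\Big(\frac{\gamma_l}{s-\lambda_l}+\frac{\bar\gamma_l}{s-\bar\lambda_l}\Big).
$$
Fix $j$, substitute $s=\lambda_j+\varepsilon^j\sigma$, and multiply by $\sigma$. On each bounded set the result is analytic in $\sigma$ for small $\varepsilon$, and it converges uniformly to $\sigma-\gamma_j^*/2$. By Hurwitz's theorem, $A+BK$ has an eigenvalue $\lambda_j+\varepsilon^j(\gamma_j^*/2+o(1))$.

Its real part is nonpositive, so $\operatorname{Re}\gamma_j^*\le-2$. Summing over the $d/2$ modes gives $b\ge2d/\pi$, a contradiction. ∎

### B. Proof of Proposition 1

The set
$$
\mathcal A=\{K:KX\subseteq\mathbb U\}=\{K:y^\top Kv\le1\ \ \forall v\in X,\ y\in\mathbb U^\circ\}
$$
is a body in the space of matrices. Suppose that $m\mathcal A$ does not meet $\mathcal K$. Strict separation gives a nonzero $d\times m$ matrix $\Lambda$ and a number $m'>m$ such that
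$$
\operatorname{tr}(\Lambda K)\le1\ \text{ on }\mathcal A,\qquad \operatorname{tr}(\Lambda K)\ge m'\ \text{ on }\mathcal K .
$$
By the bipolar theorem, $\Lambda$ is a convex combination of matrices $vy^\top$ with $v\in X$ and $y\in\mathbb U^\circ$. By symmetry, $\Lambda\mathbb U\subseteq Y:=X\cap\operatorname{range}\Lambda$. The set $Y$ has dimension $r\le m$.

Fix $\theta\in(0,1)$. Mollifying $\kappa$ gives a map $\tilde\kappa$ that is smooth near $\theta X$, with values in $\mathbb U$ and Jacobians in $\mathcal K$. On $\theta Y$, the vector field $\Lambda\tilde\kappa$ takes values in $Y$. Its divergence within $\operatorname{range}\Lambda$ is $\operatorname{tr}(\Lambda D\tilde\kappa)\ge m'$.

At a relative boundary point $x$ of $\theta Y$ with outer normal $\nu$, convexity gives $\nu^\top\Lambda\tilde\kappa(x)\le\nu^\top x/\theta$. Applying the divergence theorem twice,
$$
m'\operatorname{vol}_r(\theta Y)\le\int_{\partial(\theta Y)}\nu^\top\Lambda\tilde\kappa\le\frac1\theta\int_{\partial(\theta Y)}\nu^\top x=\frac r\theta\operatorname{vol}_r(\theta Y).
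$$
Letting $\theta\to1$ gives $m'\le m$, a contradiction. ∎

### C. Proof of Proposition 2

The one-period map of (2) is $\hat{\mathsf G}\circ e^{\Gamma T}$, where
$$
\hat{\mathsf G}(x,z)=(x,\mathsf G^n(x,z)),\qquad\Gamma=\begin{bmatrix}A&B\Pi\\0&0\end{bmatrix}.
$$

*Step 1: Jacobians on the graph.* The graph of $z^*$ over $X$ is compact. After discarding finitely many terms of the sequence, all sets $e^{\Gamma T}\mathcal N$ contain a common neighborhood of it. Almost everywhere in that neighborhood, $E=D\hat{\mathsf G}$ satisfies
$$
E=\begin{bmatrix}I&0\\C&D\end{bmatrix},\qquad\|D\|\le\rho,\qquad\|Ee^{\Gamma T}\|_T\le1\ \text{ for all $T$ in the sequence}, \tag{13}
$$
where $\|\cdot\|_T$ is induced by the contraction norm for period $T$. These conditions are closed and convex in $E$. They therefore hold at every point of the graph for the Jacobians of fine mollifications $\hat{\mathsf G}_\delta$.

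Let $E(\cdot)$ be a weak-$*$ limit point in $L^\infty(X)$ of $x\mapsto D\hat{\mathsf G}_\delta(x,z^*(x))$ as $\delta\to0$. It satisfies (13) almost everywhere. Also $\hat{\mathsf G}_\delta(x,z^*(x))\to(x,z^*(x))$ uniformly. Differentiating weakly, with $S=Dz^*$, gives
$$
C(x)+D(x)S(x)=S(x)\quad\text{for almost every }x. \tag{14}
$$
Let $\mathcal K$ be the closed convex hull of the matrices $\Pi S(x)$ at points where (13) and (14) hold.

*Step 2: a periodic product.* Take finitely many such points, with data $E_i,C_i,D_i,S_i$, and positive rational weights $\omega_i$ summing to one. Put $K=\sum_i\omega_i\Pi S_i$. Let $N$ be such that all $N\omega_i$ are integers, and set
$$
\mathcal P(T)=\prod_i\big(E_ie^{\Gamma T}\big)^{N\omega_i}.
$$
By (13), its spectral radius is at most one along the sequence.

The matrix $\mathcal P(0)$ is block lower triangular. Its diagonal blocks are $I$ and a matrix of norm at most $\rho^N$. So $1$ is a semisimple eigenvalue, with left eigenvectors $[I\ 0]$ and right eigenvectors $[I;Z_0]$. By (14), $Z_0,\dots,Z_N=Z_0$ is the periodic solution of
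$$
Z_{j+1}-S_i=D_i(Z_j-S_i),
$$
where $i$ indexes the factor applied at step $j$.

The $Z_j$ are bounded by $\max_i\|C_i\|/(1-\rho)$, and they approach $S_i$ geometrically within block $i$. Hence, as $N\to\infty$,
$$
[I\ 0]\,\mathcal P'(0)\begin{bmatrix}I\\Z_0\end{bmatrix}=\sum_{j=0}^{N-1}(A+B\Pi Z_j)=N(A+BK)+O(1). \tag{15}
$$

For fixed $N$, first-order perturbation theory for a semisimple eigenvalue [21, Ch. II] applies. For each eigenvalue $\sigma$ of the matrix (15), it gives an eigenvalue $1+T\sigma+o(T)$ of $\mathcal P(T)$. Thus $\operatorname{Re}\sigma\le0$.

Dividing (15) by $N$ and letting $N\to\infty$ shows that $A+BK$ is weakly Hurwitz. Such $K$ are dense in $\mathcal K$, and the weak Hurwitz property is closed. ∎

### D. Proof of Theorem 3

*Existence.* Take $\theta$ and $x_1,\dots,x_\ell$ from (7), together with bounded admissible trajectories starting at the $x_i$. Let $Z$ be the intersection of $\mathbb X\times\mathbb U$ with a centered ball that contains these trajectories. Then $Z$ is a symmetric body.

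The set $\mathcal Q=\operatorname{conv}\{gg^\top:g\in Z^\circ\}$ is compact. By symmetry, $\xi^\top Q\xi\le1$ for all $\xi\in Z$ and $Q\in\mathcal Q$.

Put $\gamma=(2d-1)/\theta$. We claim that some $\Sigma=\begin{bmatrix}W&Y^\top\\Y&U\end{bmatrix}\succeq0$ satisfies
$$
AW+BY+(AW+BY)^\top\prec0,\qquad W\succ x_ix_i^\top\ \ \forall i,\qquad\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)<\gamma^2. \tag{16}
$$

Suppose not. These are strict convex inequalities, so separation gives $H\succeq0$, $Q_i\succeq0$ and $\lambda\ge0$, not all zero, such that for every $\Sigma\succeq0$,
$$
2\operatorname{tr}\big(H(AW+BY)\big)+\sum_i\operatorname{tr}\big(Q_i(x_ix_i^\top-W)\big)+\lambda\Big(\max_{Q\in\mathcal Q}\operatorname{tr}(Q\Sigma)-\gamma^2\Big)\ge0 .
$$
Taking $\Sigma=0$ gives $\sum_ix_i^\top Q_ix_i\ge\lambda\gamma^2$.

Scaling $\Sigma$ shows that the part of the left side that is homogeneous in $\Sigma$ is nonnegative. Apply the minimax theorem to that part on $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}\times\mathcal Q$. It yields one $Q\in\mathcal Q$ that works for all $\Sigma$. Taking $\Sigma=\xi\xi^\top$ gives (9) with $\lambda Q$ in place of $Q$.

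Lemma 8 now gives $\lambda\gamma^2\le(2d-1)^2\lambda$, so $\lambda=0$. Then (9) says that $x^\top Hx$ is nondecreasing along every trajectory. Stabilizability forces $H=0$, and (9) then forces all $Q_i=0$. This contradiction proves the claim.

Given (16), set $K=YW^{-1}$ and $P=\gamma^2W^{-1}$. The first inequality in (16) is the required Lyapunov inequality. The second gives $x_i/\gamma\in\mathcal E$, and hence $X_0/(2d-1)\subseteq\mathcal E$.

By a Schur complement, $[I;K]\,W\,[I;K]^\top\preceq\Sigma$. For $x\in\mathcal E$ and $g\in Z^\circ$, it follows that
$$
g^\top(x,Kx)\le\gamma^{-1}\sqrt{g^\top\Sigma g}\le1 .
$$
Thus $(x,Kx)\in Z\subseteq\mathbb X\times\mathbb U$.

*Sharpness* (the example of [10]). Let $a_i=\omega^{i}$ with $\omega\to\infty$, and take
$$
A=-\operatorname{diag}(a_1,\dots,a_d),\qquad B=0,\qquad\mathbb X=\{x:|v^\top x|\le1\},\qquad v=(1,-2,2,-2,\dots).
$$
At any time, all but at most one of the numbers $e^{-a_it}$ are within $o(1)$ of $1$ (for small $i$) or of $0$ (for large $i$), uniformly in $t$. The partial sums of $v$ lie in $[-1,1]$. Hence $\sup_t|v^\top e^{At}\mathbf 1|\le1+o(1)$, and $(1-o(1))\mathbf 1\in\operatorname{int}\mathcal C$.

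Let $\{x:x^\top W^{-1}x\le1\}\subseteq\mathbb X$ be invariant and contain $\alpha\mathbf 1$. Invariance means that $[(a_i+a_j)W_{ij}]\succeq0$. The $2\times2$ principal minors give $W_{ij}^2\le4W_{ii}W_{jj}/\omega$ for $i\ne j$. So $W$ agrees with its diagonal part up to factors $1\pm o(1)$ in the semidefinite order. By Cauchy–Schwarz,
$$
1\ge(v^\top Wv)\,(\alpha^2\,\mathbf 1^\top W^{-1}\mathbf 1)\ge(1-o(1))\,\alpha^2\Big(\sum_i|v_i|\Big)^2=(1-o(1))\,\alpha^2(2d-1)^2 .
$$
No factor smaller than $2d-1$ is therefore possible. ∎

### E. Proof of Theorem 4

The plant (4) is controllable, and all its eigenvalues have positive real part. So $\mathcal C$ is a bounded symmetric neighborhood of the origin. Choose $\theta<1$ with $b:=1/(\theta\alpha)<2d/\pi$. Take $\varepsilon$ as in Lemma 9, and set $X_0=\theta\operatorname{cl}\mathcal C$.

By (8) and Lemma 9,
$$
A+BK\text{ weakly Hurwitz}\quad\Longrightarrow\quad\max_{x\in X}Kx>\theta\alpha b=1. \tag{17}
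$$

If (i) fails, apply Proposition 1 with $\mathcal K=\{K:\mu(A+BK)\le-\zeta\}$. If (ii) fails, apply it to $\kappa=\Pi z^*$ with the set $\mathcal K$ of Proposition 2. Since $m=1$, both cases give a $K$ with $A+BK$ weakly Hurwitz and $|Kx|\le1$ on $X$. This contradicts (17). ∎

### F. Proof of Theorem 6

*(i)* Proposition 1 gives $K$ with $\mu(A+BK)\le-\zeta$ and $KX\subseteq\mathbb U$. The norm decreases along the linear closed loop, so $X$ is invariant.

*(ii) Necessity.* If $\alpha^*=1$, every compact subset of $\operatorname{int}\mathcal C$ lies in a contraction region. Exhaust $\operatorname{int}\mathcal C$ by increasing symmetric bodies $X_j$. Proposition 1 gives $K_j$ with $A+BK_j$ Hurwitz and $|K_jx|\le1$ on $X_j$. The $K_j$ are bounded. A limit point $K$ makes $A+BK$ weakly Hurwitz and satisfies $|Kx|\le1$ on $\mathcal C$.

By (8), the function $f(t)=-Ke^{-At}B$ has $\int_0^\infty|f|\le1$. It is an exponential polynomial, so it decays exponentially. For $\operatorname{Re}s\le0$, analytic continuation from large negative $\operatorname{Re}s$ gives
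$$
\phi(s):=\frac{\det(sI-A-BK)}{\det(sI-A)}=1-\int_0^\infty e^{st}f(t)\,dt .
$$

Let $A$ have $d_+$ eigenvalues with positive real part. None is cancelled by the numerator, and $\phi(\infty)=1$. So $\phi$ has at least $d_+$ zeros, all with $\operatorname{Re}s\le0$.

At such a zero we must have $e^{st}f(t)=|f(t)|$ for all $t$, with $f\not\equiv0$. This forces $s=0$ and $f\ge0$. Then $\phi'(0)=-\int_0^\infty tf\,dt\ne0$, so the zero is simple. Hence $d_+\le1$.

*Sufficiency.* We use the low-gain theorem [20]. It states that if $(A_1,B)$ is stabilizable and $A_1$ is weakly Hurwitz, then for each $\delta>0$ some $K_1$ makes $A_1+BK_1$ Hurwitz with $\sup_{t\ge0}\|K_1e^{(A_1+BK_1)t}\|\le\delta$.

It suffices to find a stabilizing linear gain that is admissible along all trajectories from a given compact $X_0\subset\operatorname{int}\mathcal C$. Indeed, the set of all initial states with admissible trajectories is then a contraction region. For $d_+=0$, the low-gain theorem provides this gain.

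For $d_+=1$, a suitably scaled left eigenvector defines a coordinate $y$ with $\dot y=ay+u$ and $a>0$. On $X_0$ we have $|y|\le\bar y$ for some $\bar y\in(0,1/a)$. Choose $\delta>0$ with $(a+2\delta)\bar y\le1$, and put $u=-(a+\delta)y+v$. This moves the eigenvalue $a$ to $-\delta$ and leaves the others unchanged.

The low-gain theorem gives a stabilizing $v=K_1x$ with $|v(t)|\le\delta\bar y$ along all trajectories from $X_0$. Since $\dot y=-\delta y+v$, we get $|y(t)|\le\bar y$. Hence $|u(t)|\le(a+2\delta)\bar y\le1$. ∎

### G. Proof of Theorem 7

Let $\psi$ be the gauge of $\mathbb X\times\mathbb U$, and let $O(\hat x,c)=(\hat x,K_0\hat x+\Pi c)$. Define
$$
\Psi(p)=\sup_{t\ge0}\psi(Oe^{Mt}p)=\sup_{g\in\mathcal G}g^\top p,\qquad\mathcal G=\{e^{M^\top t}O^\top y:\ t\ge0,\ y\in(\mathbb X\times\mathbb U)^\circ\}.
$$
Since $M$ is Hurwitz, $\mathcal G$ is bounded. So $\Psi$ is nonnegative, sublinear and Lipschitz, and $\Psi(e^{Mt}p)\le\Psi(p)$ for $t\ge0$.

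*Step 1: feasible plans exist.* Take $\theta$ and the points $x_i$ from (7). Follow an admissible trajectory from $x_i$ until it is near the origin, and then switch to $u=K_0x$. The signal $v=u-K_0x$ is bounded and has compact support.

Average this trajectory over time shifts in $[0,\delta]$. The result is admissible by convexity and starts within $O(\delta)$ of $x_i$. Its signal $v$ is continuous with compact support. By the Weierstrass theorem in the variable $e^{-t}$, this signal is a uniform limit of sums $\sum_{j=1}^Ne^{-jt}c^j$.

Since $A+BK_0$ is Hurwitz, small changes of the initial state and of $v$ change $(x,u)$ by a uniformly small amount. So for large $N$ each $x_i$ has a plan whose $\Psi$ exceeds one by as little as we wish. Taking convex combinations and scaling by $\theta$, we obtain $N$, a number $\theta_1<1$, and a bounded function $c(\cdot)$ with
$$
\Psi(x,c(x))\le\theta_1\qquad\text{for all }x\in X_0 .
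$$

*Step 2: the cost.* Let $g_1,\dots,g_r$ be an $\eta$-net of $\mathcal G$. Then $\Psi(p)\le\max_j\max\{0,g_j^\top p\}+\eta|p|$. By Cauchy–Schwarz,
$$
\frac{\Psi(p)^2}{1+\eta}\le V(p)\le r^{2/q}\,\Psi(p)^2+\eta|p|^2 .
$$
Let $z^*(x)$ minimize $V(x,\cdot)$, and compare it with $c(x)$. Choosing first $\eta$ small and then $q$ large, we get $\theta_2<1$ with
$$
\Psi(x,z^*(x))\le\theta_2\qquad\text{for all }x\in X_0. \tag{18}
$$

For $q\ge2$, the squared $\ell_q$ norm has a Lipschitz gradient. The gradient of $y\mapsto\|\max\{0,y\}\|_q^2$ is that gradient evaluated at $\max\{0,y\}$, so it is Lipschitz too. Thus $V$ is strongly convex with Lipschitz gradient.

For small $h$, the map $\mathsf G$ in (5) is therefore a contractive solver in the Euclidean norm, with some factor $\rho<1$ and fixed point $z^*$. Since $V$ is positively homogeneous of degree two, $z^*(sx)=sz^*(x)$ for $s\ge0$.

*Step 3: contractivity.* The plant gives $x((k+1)T)=\bar Ax(kT)+\bar Bu_k$. With $p_k=(\hat x_k,c_k)$, the loop becomes the cascade
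$$
\begin{aligned}
e_{k+1}&=(1-\beta)e_k,\\
z_k&=\mathsf G^n(e_k,z_{k-1}),\\
p_{k+1}&=M_Tp_k+\beta(e_k,z_k)+\big((\bar A-I)e_k,\,0\big),
\end{aligned} \tag{19}
$$
where
$$
M_T=\begin{bmatrix}\bar A+\bar BK_0&\bar B\Pi\\0&e^{JT}\end{bmatrix}=e^{MT}+O(T^2).
$$
Choose a quadratic Lyapunov norm $|\cdot|_M$ for $M$. For some $\sigma>0$ and all small $T$, both $M_T$ and $e^{MT}$ have induced norm at most $1-\sigma T$.

The three stages of (19) contract in their own variables, with factors at most $1-\beta$, $\rho$ and $1-\sigma T$. Each is Lipschitz in the variables of the earlier stages. Hence the map $(e_k,z_{k-1},p_k)\mapsto(e_{k+1},z_k,p_{k+1})$ is a contraction in the norm $|e|+s|z|+s^2|p|_M$ for small $s>0$.

These variables are an invertible linear function of the loop state, and the origin is a fixed point. Between samples the state depends linearly on the sampled state. This proves (i).

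*Step 4: the constraints.* Let $x(0)=x_0\in X_0$ and $p^*=(x_0,z^*(x_0))$. All constants below are uniform in $x_0$, $k$, $n$ and small $T$.

We have $e_k=(1-\beta)^kx_0$, and so $(e_k,z^*(e_k))=(1-\beta)^kp^*$. The solver error $\Delta_k=z_k-z^*(e_k)$ satisfies
$$
|\Delta_0|\le\rho|z^*(x_0)|,\qquad|\Delta_k|\le\rho|\Delta_{k-1}|+\rho\beta(1-\beta)^{k-1}|z^*(x_0)|\quad(k\ge1).
$$
Therefore $\sum_k|\Delta_k|\le2\rho|z^*(x_0)|/(1-\rho)$. Also $\sum_k|(\bar A-I)e_k|=O(T/\beta)$.

Telescoping gives
$$
\|M_T^k-e^{MkT}\|=O\big(kT^2(1-\sigma T)^{k-1}\big)=O(T).
$$
Solving the last line of (19) from $p_0=0$, with $\beta=\sqrt T$, we obtain
$$
p_k=\sum_{j=0}^{k-1}\beta(1-\beta)^j\,e^{M(k-1-j)T}p^*+O(\sqrt T).
$$
The weights sum to $1-(1-\beta)^k$. By (18) and the properties of $\Psi$,
$$
\Psi(p_k)\le\theta_2+O(\sqrt T),\qquad\Psi\big(p_k+(1-\beta)^kp^*\big)\le\theta_2+O(\sqrt T).
$$

The first bound gives $u_k\in\mathbb U$ for small $T$. The first block of $p_k+(1-\beta)^kp^*$ is $\hat x_k+e_k=x(kT)$. So the second bound shows that the gauge of $\mathbb X$ at $x(kT)$ is at most $\theta_2+O(\sqrt T)$.

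Finally, $x(kT)$ and $u_k$ are uniformly bounded, so the state moves by $O(T)$ between samples. Since $\theta_2<1$, we have $x(t)\in\mathbb X$ for all $t\ge0$ once $T$ is small. This proves (ii). ∎

## VI. Conclusions

Under symmetric convex constraints, requiring a reduced model that is contractive in a fixed norm shrinks the usable set by a factor of order $d$ in the worst case. For invariant ellipsoids the factor is exactly $2d-1$. Nonlinear laws, other norms, and fixed solvers under fast sampling cannot improve the order. Applying the solver to the prediction error removes the loss for an exact model, with one gradient step per sample.

Three questions remain open. The worst-case coverage for general norms is located only between $1/(2d-1)$ and $\pi/(2d)$. We have not determined whether the factor $m$ in Proposition 1 can be reduced for contractive laws with several inputs. Finally, the constraint guarantee of Theorem 7 has not been extended to prescribed performance costs or persistent disturbances.
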